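# WELL-CONDITIONED APPROXIMATIONS OF LINEAR PROGRAMS WITH LIPSCHITZ OPTIMAL VALUES

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs whose data are rational affine functions of a parameter in a cube are considered. Suppose that the optimal value is finite and has a known Lipschitz constant. It is shown that, however ill-conditioned the programs may be, the normalized value is uniformly within $\varepsilon$ of the optimal value of a second affine family of linear programs whose condition number (in maximum norms and their duals) is polynomial in $n$. Here $n$ is the input length plus $\log(1/\varepsilon)$. The second family can be constructed in time $n^{O(\log n)}$, and in polynomial time if semidefinite programs are allowed. The result extends to unique optimal solutions that are Lipschitz in the parameter, and to all efficiently computable Lipschitz mappings. In general the parameter must be allowed to enter the constraint matrix of the new family, even when it does not enter that of the old one.

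## 1. Introduction

Bounds on primal and dual optimal solutions are the basic tool of linear programming sensitivity analysis. Meyer [9, Theorem 8] showed that the optimal value is continuous over a set of data if the primal and dual optimal sets meet fixed bounded sets. He also showed that continuity under arbitrary perturbations is equivalent to boundedness of both optimal sets [9, Theorem 9]; see also Robinson [13]. Renegar [12] made results of this kind quantitative.

These conditions concern a *formulation*, and they often fail. Ordóñez and Freund [10] found that 71% of the NETLIB problems have infinite condition measure. The modeler, however, is usually interested in the optimal value as a function of certain parameters, and this function may behave well even when the formulation does not. We ask whether such ill-conditioning can always be removed, for all parameter values at once and at moderate cost. We show that it can, up to an exponentially small error.

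We consider programs $P=(A,b,c)$ of the form

$$\underset{x}{\text{minimize}}\ \ cx\qquad\text{subject to: } Ax\succeq b,$$

where $x$ is a free vector, $A$ is a linear mapping into symmetric matrices, and $\succeq$ is the semidefinite order. The dual problem is

$$\underset{y}{\text{maximize}}\ \ \langle y,b\rangle\qquad\text{subject to: } A^{T}y=c,\quad y\succeq0 .$$

A *linear* program is the case in which all the matrices are diagonal, and every linear program can be written in this way. The optimal value is denoted by $\omega(P)$.

Parameters and primal vectors carry the maximum norm, $c$ the sum norm, $b$ the spectral norm, $y$ the trace norm, and $A$ the induced operator norm. Put $\|P\|=\max\{\|A\|,\|b\|,\|c\|\}$. For a linear program, $\|A\|$ is the largest absolute row sum of the constraint matrix, and $\|y\|$ is the sum of the multipliers.

For $\kappa\ge1$, we call $P$ **$\kappa$-stable** if $\|P\|\le\kappa$ and every program of the same type within distance $1/\kappa$ of $P$ has primal and dual optimal solutions, with equal values, all of them of norm at most $\kappa$. This is a quantitative form of the condition in [9, Theorem 9]. It implies that Renegar's condition number, which is $\|P\|$ divided by the distance to primal or dual infeasibility, is at most $\kappa^2$.

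Let $T=[0,1]^d$. A *family* is an affine mapping $t\mapsto P(t)$ on $T$. It is $\kappa$-stable if each of its members is. The constants in $O(\cdot)$ are absolute, and logarithms are to base 2.

The main results are stated in Section 2, where they are reduced to an error bound for a system of inequalities. That system is constructed in Section 3, and the error bound is proved in Section 4. Section 5 shows that a varying constraint matrix cannot be dispensed with, and Section 6 summarizes the results. The one step that differs in the semidefinite case is given in the Appendix.

## 2. Stability and Lipschitz continuity of the optimal value

We begin with a standard estimate. Write $\mathcal L_P(x,y)=cx-\langle y,Ax-b\rangle$.

**Lemma 1:** Let $P(t)$ be a $\kappa$-stable family with optimal values $\omega(t)$ and optimal solutions $x(t),y(t)$. Then

$$\omega(t)-\omega(s)\le \mathcal L_{P(t)-P(s)}\big(x(s),y(t)\big).\tag{1}$$

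The right side has absolute value at most $6\kappa^3\|t-s\|$.

**Proof:** Dual optimality gives $\mathcal L_{P(t)}(x(s),y(t))=\omega(t)$, and primal optimality gives $\mathcal L_{P(s)}(x(s),y(t))\le\omega(s)$. Subtraction yields (1). Every vector of norm one is a difference of two points of $T$, so $\|P(t)-P(s)\|\le2\kappa\|t-s\|$. The bound follows. ▲

Thus a stable family has a Lipschitz value. For a given formulation the converse is false.

**Example 1:** Following [9, Example 2], minimize $x$ subject to $(\rho+t)x=\rho+t$, $x\ge0$, where $\rho>0$ is small. The optimal value is constant on $[0,1]$, but the multiplier at $t=0$ is $1/\rho$. ▲

This example is repaired by cancelling a factor. The main theorem shows that a repair is always possible, and that it requires only a means of evaluating the function. We make the following assumption.

> **(H)** The mapping $f:T\to[-1,1]^p$ satisfies $\|f(t)-f(t')\|\le\|t-t'\|$. An integer $K\ge\log(2d)$ is given, together with a Boolean circuit that maps each $t\in T\cap2^{-K}\mathbb Z^d$ to a point of $2^{-K}\mathbb Z^p$ within $2^{-K}$ of $f(t)$. The integer $n\ge2$ bounds $d$, $p$, $K$ and the number of gates.

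**Theorem 1:** Under (H), one can construct in time $n^{O(\log n)}$ a $\kappa$-stable family $P(t)$ of linear programs, with rational coefficients and $\kappa=n^{O(1)}$, that has the following property. Its variables include a vector $w\in\mathbb R^p$, and whenever $t\in T$ and $\|\tilde P-P(t)\|\le\delta\le1/\kappa$, every optimal solution of $\tilde P$ satisfies

$$|\omega(\tilde P)-f_1(t)|\le\kappa(\delta+2^{-K}),\qquad \|w-f(t)\|\le\kappa(\delta+2^{-K}).$$

A family of semidefinite programs with the same properties can be constructed in time $n^{O(1)}$.

**Corollary 1:** Let a family of linear programs with rational coefficients have a finite optimal value $\omega(t)$ for all $t\in T$, and let a positive integer $L$ be a Lipschitz constant for $\omega$. For $0<\varepsilon<1$, let $n$ be $\lceil\log(1/\varepsilon)\rceil$ plus the encoding length of the family and of $L$. Then one can construct in time $n^{O(\log n)}$ an $n^{O(1)}$-stable family of linear programs whose optimal value $\hat\omega$ satisfies

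$$|\omega(0)+L\hat\omega(t)-\omega(t)|\le\varepsilon\qquad(t\in T).$$

If the given programs have unique optimal solutions $x(t)$, also with Lipschitz constant $L$, one can require in addition that $\|x(0)+Lw'-x(t)\|\le\varepsilon$ at every optimal solution of the new program, where $w'$ is a fixed subvector of its variables. With semidefinite programs the construction takes time $n^{O(1)}$.

**Proof:** Let $f=(\omega-\omega(0))/L$, with the components of $(x-x(0))/L$ appended in the second case. Linear programs are solvable in polynomial time [6], so a circuit as in (H) can be built in time polynomial in $n$ and $K$. Apply Theorem 1 with $K$ a sufficiently large constant multiple of $n$. ▲

No regularity of the given programs is assumed. They may be ill-posed for every $t$, and their multipliers may be unbounded over $T$. The hypotheses of Theorem 1 are also the natural ones: the value of a stable family of rational linear programs is Lipschitz by Lemma 1, and efficiently computable by [6].

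Preconditioning results, such as those of Epelman and Freund [3], treat one instance at a time by a transformation that depends on that instance. Here a single formulation, affine in $t$, serves the whole cube. Ashkenazi-Golan, Solan and Zseleva [2] showed that every continuous piecewise rational function of one variable is exactly the value of a matrix game with polynomial entries. Theorem 1 is approximate, but it allows any number of variables and controls size and conditioning together. These bounds hold even if $f$ has exponentially many pieces.

Theorem 1 follows from a result on feasible sets. For $\delta\ge0$, a *$\delta$-solution* of $A\xi\succeq b$ is a vector satisfying $A\xi+\delta I\succeq b$. Put $\varepsilon_0=5d\,2^{-K}$, so that $\varepsilon_0\le5/2$.

**Theorem 2:** Under (H), one can construct in time $n^{O(\log n)}$ a linear system $A(t)\xi\succeq b(t)$, affine in $t$ with rational coefficients, whose data have norm $n^{O(1)}$ and whose variables include $w\in\mathbb R^p$. For an integer $\Gamma=n^{O(1)}$, $\Gamma\ge1$, and every $t\in T$:

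(i) there is an $\varepsilon_0$-solution with $\|\xi\|\le2$ and $w=f(t)$;

(ii) every $\delta$-solution satisfies $\|w-f(t)\|\le\Gamma\delta+\varepsilon_0$.

A semidefinite system with the same properties can be constructed in time $n^{O(1)}$.

**Proof:** See Sections 3 and 4 and the Appendix. ▲

**Proof of Theorem 1:** Choose an integer $Z=n^{O(1)}$ with $Z\ge\|b(t)\|+5$ on $T$. Let $P(t)$ be the following program in $x=(\xi,z)$:

$$\text{minimize } w_1+2\Gamma z\qquad\text{subject to: } A(t)\xi+zI\succeq b(t),\quad -Z\le\xi_j\le Z,\quad 0\le z\le Z.$$

Let $\tilde P$ be a perturbation of size at most $\delta\le1/(8Z)$. Its feasible points satisfy $\|x\|\le Z+\delta(1+\|x\|)$, and hence $\|x\|\le2Z-1$. On this ball the perturbation changes the constraints and the objective by at most $\delta'=2Z\delta\le1/4$.

The point $x^0=(0,Z-1)$ satisfies the perturbed constraints with margin $3/4$. Thus $\tilde P$ and its dual have optimal solutions with equal values. Every dual optimal solution satisfies $\frac34\|y\|\le\tilde cx^0-\omega(\tilde P)=n^{O(1)}$. This proves stability.

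The vector in (i), together with $z=\varepsilon_0+\delta'$, is feasible for $\tilde P$. Hence

$$\omega(\tilde P)\le f_1(t)+2\Gamma\varepsilon_0+(2\Gamma+1)\delta'.$$

If $(\xi,z)$ is optimal for $\tilde P$, then $z'=z+\delta'$ is non-negative and $\xi$ is a $z'$-solution. By (ii),

$$\omega(\tilde P)\ge f_1(t)+\Gamma z'-\varepsilon_0-(2\Gamma+1)\delta'.$$

Therefore $|\omega(\tilde P)-f_1(t)|\le3\Gamma(\varepsilon_0+\delta')$ and $z'\le3\varepsilon_0+6\delta'$. A second use of (ii) bounds $\|w-f(t)\|$. ▲

## 3. Construction of the system

A circuit is easily written as a system of linear inequalities, but two difficulties arise. First, a small violation may double at each gate. Second, the circuit needs the binary digits of $t$, which are discontinuous, whereas the data must be affine in $t$.

Our remedy for the first difficulty is adapted from Kalai, Raz and Rothblum [4]. They adjoined low-degree extensions to a circuit in order to prevent the growth of errors in locally consistent distributions. Kalai, Raz and Regev [5] used that work to obtain hardness results for linear programs of quasi-polynomial size. Those papers concern discrete inputs. The additional ingredients here are the recovery of digits from a real parameter, a decomposition by scales that compensates for the unreliability of the later digits, and the polynomial-size semidefinite version. The variables and the product constraints below are of the type introduced by Sherali and Adams [14].

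### Roundings

Put $\tau_i=(2t_i+1)/4$, so that $\tau\in[1/4,3/4]^d$. For $s\in\mathbb R^d$, let $h(s)$ be the value of $f$ at the point obtained by clipping each $2s_i-1/2$ to $[0,1]$. Then $h$ has Lipschitz constant 2, and $h(\tau)=f(t)$. From the given circuit we obtain a circuit of size $n^{O(1)}$ that computes, on $[-1,1]^d\cap2^{-K}\mathbb Z^d$, a mapping $G$ with values in $2^{-K}\mathbb Z^p$ and $\|G-h\|\le2^{-K}$.

Choose $\ell$ with $d<2^\ell\le2d$, and put $K'=K-\ell$. For $0\le k\le K'$ and $0\le j<2^\ell$, let $R_{kj}$ round each coordinate down to the grid

$$\Lambda_{kj}=2^{-k}\mathbb Z+j2^{-k-\ell}.$$

For fixed $k$ these grids partition $2^{-k-\ell}\mathbb Z$. For $s\in[0,1)^d$, the $i$-th coordinate of $R_{kj}s$ depends only on the first $k+\ell$ binary digits of $s_i$. Define

$$D_{0jj'}(s)=G(R_{0j}s),\qquad D_{kjj'}(s)=G(R_{kj}s)-G(R_{k-1,j'}s)\quad(k\ge1).$$

The Lipschitz condition gives

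$$\|D_{kjj'}(s)\|\le6\cdot2^{-k}.\tag{2}$$

### Wires and modules

We form a circuit with input wires $v_{ik}$ ($1\le i\le d$, $1\le k\le K$), which represent the point with coordinates $s_i=\sum_k2^{-k}v_{ik}$. Each gate has at most two inputs and is identified with its output wire. The gates are divided into *modules* of two kinds.

(a) For each $i,k,j$, a *rounding module* reads $v_{i1},\dots,v_{i,k+\ell}$ and outputs the binary digits of $1+(R_{kj}s)_i$.

(b) For each $k,j,j'$, a *difference module* reads the outputs that represent $R_{kj}s$ and, if $k\ge1$, those that represent $R_{k-1,j'}s$. For each component of $D_{kjj'}(s)$ it adds $8\cdot2^{-k}$ and outputs the binary digits of weights $2^{-K},\dots,2^{3-k}$. By (2) there are no other digits.

Let $N=n^{O(1)}$ be the number of wires. From now on $v$ ranges over the whole cube $\mathbb F_2^N=\{0,1\}^N$, whether or not it satisfies the gates. Decoding the outputs in (b) gives a real affine mapping $\Delta_{kjj'}(v)$. It equals $D_{kjj'}(s)$ when $v$ satisfies all the gates, and in each component its coefficients on the wires have absolute sum less than $16\cdot2^{-k}$.

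List the wires of each module, first its inputs and then its gates in order of evaluation. The inputs in (a) are listed in the order displayed. Let $\mathcal I$ be the collection of all initial segments of these lists.

### Fingerprints

Put $\eta=1/(16N)$ and $\nu=\lceil\log N\rceil$. Let $\mathbb F$ be a field with $2^m$ elements, where $\nu/\eta\le2^m<2\nu/\eta$. Label the wires by distinct points $a\in\{0,1\}^\nu$. Let $\mathcal H$ consist of the $\mathbb F_2$-linear mappings

$$H^rv=\sum_a v_a\prod_{j=1}^{\nu}(r_j+a_j+1),\qquad r\in\mathbb F^\nu .$$

There are $n^{O(\log n)}$ of these. Note that $H^rv$ is affine in each $r_j$, and that $H^av=v_a$.

For $J\in\mathcal I$, let $v_J$ be $v$ with the coordinates outside $J$ set to zero. The quantities $Hv_J$, with $H\in\mathcal H$, are called *fingerprints*. A real function of $v$ is *local* if it is determined by at most four wires and at most two fingerprints. An *atom* is a non-empty set obtained by prescribing at most four wires and at most two fingerprints.

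### The system

Write $\chi_u(v)=(-1)^{u\cdot v}$. Introduce a variable $\xi_u$ for each non-zero $u$ such that $\chi_u$ occurs in the Fourier expansion of a local function. These variables define a linear functional $E$ on the span of the local functions by $E(1)=1$ and $E(\chi_u)=\xi_u$. The remaining variables are $w$ and vectors $g_{kj}\in\mathbb R^p$, with the convention $g_{-1,j}=0$. The constraints are as follows, each equation standing for two inequalities.

**(S1)** $E(1_B)\ge0$ for every atom $B$.

**(S2)** $E(1_B)=0$ whenever $B$ is the set of $v$ that violate a given gate.

**(S3)** $E\big((s_i-\tau_i)1_B\big)=0$ for all $i\le d$, $1\le k<K$ and $H\in\mathcal H$, and every atom $B$ that prescribes $v_{ik}$, $v_{i,k+1}$ and $Hv_J$, where $J$ consists of the first $k$ digits of $s_i$.

**(S4)** $g_{kj}-g_{k-1,j'}=E(\Delta_{kjj'})$ and $w=g_{K'j}$ for all $k,j,j'$.

The parameter occurs only in (S3), where it multiplies the variables.

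An atom is an affine subspace of some codimension $q\le4+2m$. Its indicator has $2^q$ non-zero Fourier coefficients, each equal to $\pm2^{-q}$, and these are found by Gaussian elimination. It follows that every constraint has bounded absolute coefficient sum, and that the system can be written down in time $n^{O(\log n)}$.

**Proof of Theorem 2(i):** Let $\bar v$ be the correct evaluation of the circuit on the first $K$ digits of each $\tau_i$. Let $E$ be evaluation at $\bar v$, and put $g_{kj}=G(R_{kj}\tau)$ and $w=f(t)$. All variables have absolute value at most 2. The residuals in (S3) are at most $2^{-K}$, and

$$\|f(t)-G(R_{K'j}\tau)\|\le2\cdot2^{-K'}+2^{-K}\le\varepsilon_0.\tag{3}$$

The other constraints hold exactly. ▲

## 4. The error bound

Fix $t$ and a $\delta$-solution. We first restore exact positivity by adding a small multiple of the uniform average $U$ over the cube, a device used for example in [11]. Put

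$$\gamma=2^{4+2m},\qquad E'=E+\gamma\delta U,\qquad\theta=(1+\gamma)\delta .$$

Then $\theta=n^{O(1)}\delta$. The functions in (S2) and (S3) are bounded by 1, so $E'$ has absolute value at most $\theta$ on each of them.

For an event $B$, which may depend on $H$, let $\mu[B]$ be the average of $E'(1_B)$ over $H\in\mathcal H$. Commas inside the brackets denote intersection. The notation suggests a probability, but $E'$ need not come from a measure on the cube. We use only the following two properties.

**Lemma 2:** (a) $E'(\phi)\ge0$ for every non-negative local function $\phi$.

(b) Let $J\in\mathcal I$ and $v^*\in\mathbb F_2^N$. Let $B$ prescribe at most three wires, among them a wire $a\in J$ with a value different from $v_a^*$. Then

$$\mu[B,\ Hv_J=Hv^*_J]\le\eta\,\mu[B].$$

**Proof:** Every atom has $U(1_B)\ge1/\gamma$ and $E(1_B)\ge-\delta$. A non-negative local function is a non-negative combination of indicators of atoms, so (a) holds.

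For (b), let $q_j(v)$ be the fraction of those $r$ with $r_{j+1}=a_{j+1},\dots,r_\nu=a_\nu$ for which $H^rv=0$. In particular $q_0=1-v_a$. On a line in the $j$-th coordinate direction, $H^rv$ is an affine function of $r_j$. If it is non-zero at $r_j=a_j$, it has at most one zero on the line. Hence $q_{j-1}+2^{-m}-q_j$ is an average, over such lines, of non-negative functions. Each of these is determined by the values of $H^rv$ at two points of its line.

Summing over $j$, we find that $1-v_a+\eta-q_\nu(v)$ is a sum of non-negative functions of this kind. Replace $v$ by $(v+v^*)_J$ and multiply by $1_B$. The term $1-v_a$ disappears, and the summands become local. Now apply (a). ▲

Part (a) justifies any inequality between indicators that holds pointwise and involves at most four wires and two fingerprints. We use it in this way without further comment.

The next lemma, which embodies the idea from [4], shows that errors are not amplified by the depth of a module.

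**Lemma 3:** Let $v^*$ satisfy the gates of a module. Let $C$ be the whole cube, or the event that one wire has a prescribed value. Put $d_a=\mu[C,\ v_a\ne v_a^*]$. Then every wire $a$ of the module satisfies

$$d_a\le4N\theta+4\sum_{a'\text{ an input of the module}}d_{a'}.$$

**Proof:** Let $J_j$ consist of the first $j$ wires of the module, and let $Q_j$ be the event $Hv_{J_j}=Hv^*_{J_j}$. Put $\rho_j=\mu[C,\ \text{not }Q_j]$, so that $\rho_0=0$. For $a\in J_j$, Lemma 2(b) gives $d_a\le\rho_j+\eta d_a$, and therefore $d_a\le2\rho_j$.

Let $a$ be wire number $j+1$. By linearity of $H$, the events $Q_j$ and $v_a=v^*_a$ together imply $Q_{j+1}$. If $a$ is an input, it follows that $\rho_{j+1}\le\rho_j+d_a$.

If $a$ is a gate, then $v_a\ne v_a^*$ requires that the gate be violated or that one of its inputs $a'$ differ from $v^*_{a'}$. Hence

$$\rho_{j+1}\le\rho_j+\theta+\sum_{a'}\mu[C,\ v_{a'}\ne v^*_{a'},\ Q_j]\le(1+4\eta)\rho_j+\theta .$$

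Since $(1+4\eta)^N\le2$, the result follows. ▲

We now turn to the digits. Fix a coordinate $i$ and suppress it from the notation. Even the first digit of a number close to $\tau$ may be uncertain, so we retain two candidates at every scale.

Choose $c_k\in2^{-k}\mathbb Z$ with $|c_k-\tau|\le2^{-k-1}$, taking $c_1=1/2$. The number $c_{k+1}-c_k$ is a multiple of $2^{-k-1}$ of absolute value at most $\frac34 2^{-k}$, and hence at most $2^{-k-1}$. The intervals

$$W_k=[c_k-2^{-k},\,c_k+2^{-k})$$

are therefore nested, with $W_1=[0,1)$, and each contains $\tau$.

The two halves of $W_k$ are adjacent dyadic intervals, so their $k$-th digits differ. For $\beta\in\{0,1\}$, let $z_k(\beta)$ be the left endpoint of the half whose $k$-th digit is $\beta$, and let $\sigma^k(\beta)$ be its string of $k$ digits. Since the intervals are nested, there are mappings $\pi_k:\{0,1\}\to\{0,1\}$ such that

$$\sigma^{k+1}(\beta)=\big(\sigma^k(\pi_k(\beta)),\ \beta\big).\tag{4}$$

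**Lemma 4:** For $1\le l\le k\le K$,

$$\mu[v_l\ne\sigma^k(v_k)_l]\le32K\,2^k\theta .$$

**Proof:** For $k<K$, let $F_k$ be the event $v_k\ne\pi_k(v_{k+1})$, and put

$$e_k=z_k(v_k)-z_k(\pi_k(v_{k+1}))=z_k(v_k)+2^{-k-1}v_{k+1}-z_{k+1}(v_{k+1}).$$

Then $|e_k|=2^{-k}1_{F_k}$. Since $z_1(v_1)=v_1/2$, summation gives

$$s-\tau=\sum_{l\le k}e_l+\psi_k,\tag{5}$$

where

$$\psi_k=\big(z_{k+1}(v_{k+1})+2^{-k-2}-\tau\big)+\sum_{l=k+2}^K2^{-l}\big(v_l-\tfrac12\big)-2^{-K-1}.$$

The first bracket has absolute value at most $2^{-k-1}$. Thus $\psi_k$ is a sum of functions of single wires whose maximum absolute values total at most $\frac342^{-k}$.

Let $Q_k$ be the event that $(v_1,\dots,v_k)$ and $\sigma^k(v_k)$, each padded with zeros, have the same image under $H$. Put $\alpha_k=\mu[F_k,Q_k]$. The event $Q_1$ always holds. By (4), if $Q_k$ holds and $F_k$ does not, then $Q_{k+1}$ holds. Hence

$$\mu[\text{not }Q_k]\le\sum_{l<k}\alpha_l,\qquad \mu[F_k]\le\sum_{l\le k}\alpha_l.\tag{6}$$

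For $l<k$, split $F_l$ according to the values of $v_l$, $v_{l+1}$ and $v_k$. On each part the string $\sigma=\sigma^k(v_k)$ is fixed. It satisfies $\sigma_l=\pi_l(\sigma_{l+1})$, so it differs from $v$ in position $l$ or $l+1$. Lemma 2(b) gives

$$\mu[F_l,Q_k]\le\eta\,\mu[F_l]\qquad(l<k).\tag{7}$$

For each $H$, the function $2^ke_k1_{Q_k}$ is a signed sum of at most two of the indicators in (S3). Multiply (5) by this function, apply $E'$, and average over $H$. With $S=\sum_{l<K}2^{-l}\mu[F_l]$, we obtain from (7)

$$2\theta\ \ge\ 2^{-k}\alpha_k-\sum_{l<k}2^{-l}\mu[F_l,Q_k]-\tfrac342^{-k}\alpha_k\ \ge\ \tfrac142^{-k}\alpha_k-\eta S .$$

By (6),

$$S\le2\sum_{k<K}2^{-k}\alpha_k\le16K\theta+8K\eta S .$$

Since $K\le N$, we have $8K\eta\le1/2$, and so $S\le32K\theta$.

Finally, if $v_{l+1}=\sigma^k(v_k)_{l+1}$ and $F_l$ does not hold, then $v_l=\sigma^k(v_k)_l$. Agreement in position $k$ is automatic. Downward induction on $l$ therefore gives

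$$\mu[v_l\ne\sigma^k(v_k)_l]\le\sum_{l\le l'<k}\mu[F_{l'}]\le2^kS. \qquad ▲$$

The factor $2^k$ in Lemma 4 is exactly what the estimate (2) can absorb.

**Proof of Theorem 2(ii):** Fix $k\le K'$. For each coordinate, the number $c_{k+\ell}$ lies in exactly one of the grids $\Lambda_{kj}$. Since there are more than $d$ grids, some index $j(k)$ avoids all $d$ of these numbers. This index depends on $t$, but it is used only in the analysis, since the system contains the constraints for every $j$.

By this choice, in each coordinate the two candidates $c_{k+\ell}-2^{-k-\ell}$ and $c_{k+\ell}$ have the same rounding in $\Lambda_{k,j(k)}$. One of them is the truncation of $\tau_i$. Hence the rounding module $(i,k,j(k))$ has, on both inputs $\sigma^{k+\ell}(0)$ and $\sigma^{k+\ell}(1)$, the outputs that it has in $\bar v$.

For $\beta=0,1$, apply Lemma 3 to this module, taking $C=\{v_{i,k+\ell}=\beta\}$ and letting $v^*$ be its evaluation on $\sigma^{k+\ell}(\beta)$. Add the two results and use Lemma 4. Every output wire $a$ then satisfies

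$$\mu[v_a\ne\bar v_a]\le8N\theta+128K^2\,2^{k+\ell}\theta=n^{O(1)}2^k\theta.\tag{8}$$

Next apply Lemma 3 to the difference module $(k,j(k),j(k-1))$, where $j(-1)=0$, taking $v^*=\bar v$ and $C$ the whole cube. Its inputs satisfy (8), so its outputs satisfy a bound of the same form. For each such output,

$$|E(v_a)-\bar v_a|=|E(1_{\{v_a\ne\bar v_a\}})|\le\mu[v_a\ne\bar v_a]+\theta\le n^{O(1)}2^k\theta .$$

The output weights total less than $16\cdot2^{-k}$ in each component. Hence

$$\big\|E(\Delta_{k,j(k),j(k-1)})-D_{k,j(k),j(k-1)}(\tau)\big\|\le n^{O(1)}\theta .$$

Sum over $k=0,\dots,K'$. By (S4), the first terms sum to $w$ with error at most $(K+2)\delta$. The second terms sum to $G(R_{K',j(K')}\tau)$. The conclusion follows from (3) and $\theta=n^{O(1)}\delta$. ▲

## 5. Necessity of constraint coefficient perturbations

In [9], perturbations of the right-hand side and objective that preserve solvability never cause a discontinuity of the optimal value, while perturbations of the matrix may do so. One might therefore hope to obtain stable formulations with a fixed matrix. This is impossible, even if the given family has a fixed matrix and the new one may be arbitrarily large.

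**Example 2:** Let $\vartheta(t)=\min\{2t,2-2t\}$, and let $\vartheta^j$ be its $j$-th iterate. We use the sums $\sum4^{-j}\vartheta^j$, which are familiar from approximations of the square function [16]. For $t\in[0,1]$, let

$$\varphi_k(t)=\max\Big\{\sum_{j=1}^k4^{-j}x_j\ :\ x_0=t,\ \ 0\le x_j\le2x_{j-1},\ \ x_j\le2-2x_{j-1}\ \ (1\le j\le k)\Big\}.$$

Then $\varphi_k=\sum_{j=1}^k4^{-j}\vartheta^j$. Indeed, $\varphi_k(t)$ is the maximum of $(x+\varphi_{k-1}(x))/4$ over $0\le x\le\vartheta(t)$. By induction $\varphi_{k-1}$ has Lipschitz constant less than 1, so the maximum is attained at $x=\vartheta(t)$. Consequently

$$\omega_k(t):=2^k\big(\varphi_k(t)-\varphi_{k-1}(t)\big)=\operatorname{dist}(t,\,2^{1-k}\mathbb Z).$$

Now $-\varphi_{k-1}$ is the value of a minimization problem with $t$ in the right-hand side. By duality, $\varphi_k$ is the value of a minimization problem with $t$ in the objective. Thus $\omega_k$ is the optimal value of a family of linear programs with $O(k)$ variables and constraints and a fixed matrix. It has Lipschitz constant 1. ▲

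**Theorem 3:** Let $P_0+tP_1$, with $P_1=(A_1,b_1,c_1)$, be a $\kappa$-stable family of linear or semidefinite programs of any size. Suppose that its optimal value is within $2^{-k-2}$ of $\omega_k$ on $[0,1]$. If the linear mapping $A_1$ has rank $r$, then

$$(25\kappa^3)^{r+2}\ge2^{k-1}.$$

**Proof:** Choose optimal solutions $x(t),y(t)$, and put $M_t(s)=\mathcal L_{P_1}(x(s),y(t))$. As in Lemma 1, $|M_t(s)|\le6\kappa^3$ and

$$\omega(t)-\omega(s)\le(t-s)M_t(s).$$

The functions $M_t$ lie in a space of dimension at most $r+2$, spanned by the constants, $c_1x(\cdot)$, and $r$ coordinates of $A_1x(\cdot)$.

For $0\le j<2^{k-1}$, put $s_j=2j\,2^{-k}$ and $t_j=(2j+1)2^{-k}$. Then $\omega(t_j)-\omega(s_i)\ge2^{-k-1}$ for all $i,j$. It follows that $M_{t_i}(s_i)\ge1/2$, whereas $M_{t_j}(s_i)<0$ for $j<i$.

Hence, in the supremum norm, the balls of radius $1/4$ about the $2^{k-1}$ functions $M_{t_j}$ are disjoint. They lie in a ball of radius $6\kappa^3+1/4$. Comparison of volumes gives $2^{k-1}\le(24\kappa^3+1)^{r+2}$. ▲

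Thus every approximation of $\omega_k$ to this accuracy with a fixed matrix has $\kappa$ exponential in $k$, while Corollary 1 achieves $\kappa=k^{O(1)}$. Any family that achieves this must have a matrix perturbation of rank at least a constant multiple of $k/\log k$, for large $k$. In particular, the size of the programs in Corollary 1 must grow with the accuracy.

## 6. Summary

Table 1 collects the results on approximating, within $\varepsilon$ on a cube, the optimal value of a family of rational linear programs. The value is assumed to be finite and normalized so that it vanishes at 0 and has Lipschitz constant 1. The number $n$ is as in Corollary 1.

| New family | Size | Stability constant |
|---|---|---|
| Linear programs | $n^{O(\log n)}$ | $\kappa=n^{O(1)}$ always attainable |
| Semidefinite programs | $n^{O(1)}$ | $\kappa=n^{O(1)}$ always attainable |
| Matrix perturbation of rank $r$ | unrestricted | $(25\kappa^3)^{r+2}\ge1/(8\varepsilon)$ † |
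| Fixed matrix | unrestricted | $\kappa\ge\text{const}\cdot\varepsilon^{-1/6}$ † |

† For Example 2, with $\varepsilon=2^{-k-2}$.

Table 1. Size and conditioning of approximating families

The exponents in the upper bounds are large, and the constructions are not proposed as practical preprocessing methods. We do not know whether polynomial size can be attained with linear programs.

## Appendix

We prove the semidefinite case of Theorem 2. The only object of superpolynomial size in Section 3 was the family $\mathcal H$, and the rest of the proof used only the linearity of its members and Lemma 2. We replace it by a family built from expander codes [15] and expander walks [1]. The usual estimates for these objects must be arranged so that they are identities involving squares from a space of polynomial dimension.

**Lemma 5:** In time $N^{O(1)}$ one can construct a list $\mathcal H$ of linear mappings from $\mathbb F_2^N$ to $\mathbb F_2^{O(\log N)}$, and a list $\mathcal W_0\subseteq\mathbb F_2^N$, with the following property. If $q(v)$ is the fraction of $H\in\mathcal H$ for which $Hv=0$, then for every $a$ the function $\eta-v_aq(v)$ is a sum of squares of functions in the span of $\{\chi_u:u\in\mathcal W_0\}$.

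**Proof:** Put $\lambda=1/100$. For a suitable large constant $D$, two standard objects are available.

First, by the Gilbert-Varshamov bound there is a binary linear code of length $D$, dimension at least $3D/4$, and minimum distance at least $2\lambda D$.

Second, by [8] one can construct in polynomial time a $D$-regular graph on $V$ vertices, with $N\le V\le N^{O(1)}$, whose random walk matrix $X$ has norm at most $\lambda$ on the vectors of mean zero.

Consider the assignments of bits to the edges for which the $D$ bits at every vertex form a codeword. They form a linear space of dimension at least $VD/2-VD/4\ge N$. By Gaussian elimination, choose a linear mapping from $\mathbb F_2^N$ into this space under which each $v_a$ appears as the bit on some edge.

For a vertex $i$, let $y_i(v)=1$ if some bit at $i$ is non-zero, and let $y_i(v)=0$ otherwise. Put $z_i=1-y_i$, and let $Y$ be the mean of the $y_i$. In this proof, inner products and squared norms of vectors indexed by vertices are Euclidean and are divided by $V$.

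Choose $M=O(\log N)$ with $V(1-\lambda^2)^M\le\eta$. For each walk with $2M-1$ vertices, include in $\mathcal H$ the mapping that lists all the bits at those vertices. Define vectors of functions by

$$p^0=\mathbf 1,\qquad p^{j+1}_i=z_i\,(Xp^j)_i .$$

Splitting a walk at its middle vertex shows that $q=\|p^M\|^2$.

Let $\mathcal V_r$ be the span of the functions that depend only on the bits at the vertices of $r$ walks, each with at most $2M-1$ vertices. For constant $r$, this space is spanned by an explicit list of $N^{O(1)}$ characters. Moreover $\mathcal V_r\mathcal V_{r'}\subseteq\mathcal V_{r+r'}$, and $v_a$, $y_i$, $z_i$ and $p^j_i$ (for $j\le M$) lie in $\mathcal V_1$.

Write $\phi\preceq\psi$ if $\psi-\phi$ is a sum of squares from $\mathcal V_r$. Adding such relations does not increase $r$. Each square below is obtained by a bounded number of multiplications, so one absolute constant $r$ serves throughout.

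If $y_i=1$, at least $2\lambda D$ edges at $i$ carry a non-zero bit, so $(Xy)_i\ge2\lambda$. Thus $y_i(Xy)_i-2\lambda y_i$ is a non-negative function of the bits at $D+1$ vertices, and hence is the square of such a function. Also $Y^2+\lambda\|y\|^2-\langle y,Xy\rangle$ is a positive semidefinite quadratic form in $y$, and $\|y\|^2=Y$. Therefore

$$2\lambda Y\preceq\langle y,Xy\rangle\preceq Y^2+\lambda Y,$$

which gives

$$Y(1-Y)\preceq(1-\lambda)Y.\tag{9}$$

Let $p=p^j$ with $j<M$, let $\bar p$ be its mean, and put $e=Xp-\bar p\mathbf 1$. For each vertex,

$$(1+\lambda)z_i\bar p^2+(1+\lambda^{-1})e_i^2-z_i(\bar p+e_i)^2=z_i\big(\lambda^{1/2}\bar p-\lambda^{-1/2}e_i\big)^2+(1+\lambda^{-1})y_ie_i^2 .$$

The right side is a sum of squares, since $z_i=z_i^2$ and $y_i=y_i^2$. The spectral bound gives $\|e\|^2\preceq\lambda^2(\|p\|^2-\bar p^2)$, and $(1+\lambda^{-1})\lambda^2\le1-\lambda^2$. Averaging over the vertices, we obtain

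$$\|p^{j+1}\|^2\preceq(1+\lambda)(1-Y)\bar p^2+(1-\lambda^2)\big(\|p\|^2-\bar p^2\big).$$

Multiply by $Y=\|y\|^2$ and use (9). The result is

$$Y\|p^{j+1}\|^2\preceq(1-\lambda^2)\,Y\|p^j\|^2 .$$

A positive combination of these relations gives $Yq\preceq(1-\lambda^2)^MY$. We also have $Y\preceq1$, since $1-Y=\|z\|^2$.

Finally, let $i$ be an endpoint of the edge that carries $v_a$. Then $VY-v_a=(y_i-v_a)+\sum_{i'\ne i}y_{i'}$ is a sum of functions in $\mathcal V_1$ with values 0 and 1, and hence a sum of squares. Since $q$ is also a sum of squares,

$$v_aq\preceq VYq\preceq V(1-\lambda^2)^M\le\eta .$$

Let $\mathcal W_0$ index the characters that span $\mathcal V_r$. ▲

**Proof of the semidefinite case of Theorem 2:** Define fingerprints, local functions and atoms as before, using the list $\mathcal H$ of Lemma 5. Let $\mathcal W$ consist of the indices of all characters that occur in local functions, together with all vectors $u_J+u'$, where $u\in\mathcal W_0$, $J\in\mathcal I$, and $u'$ has at most three non-zero coordinates. This set has size $n^{O(1)}$ and contains 0.

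Introduce the variables $\xi_u=E(\chi_u)$ for the non-zero $u\in\mathcal W+\mathcal W$. Retain (S2)-(S4), and replace (S1) by the moment constraint (compare [7])

$$\big(E(\chi_{u+u'})\big)_{u,u'\in\mathcal W}\succeq0 .$$

The system can be constructed in time $n^{O(1)}$, and its data have norm $n^{O(1)}$. Evaluation at $\bar v$ satisfies the moment constraint, so part (i) holds as before.

For part (ii), take $\gamma=1$ in Section 4. The moment matrix of $U$ is the identity, so for a $\delta$-solution the functional $E'=E+\delta U$ has a positive semidefinite moment matrix. Thus $E'$ is non-negative on the square of every function in the span of $\{\chi_u:u\in\mathcal W\}$.

A non-negative local function is the square of a local function, which gives Lemma 2(a). For Lemma 2(b), replace $v$ by $(v+v^*)_J$ in the identity of Lemma 5 and multiply by $1_B=1_B^2$. The substitution takes $\chi_u$ to $\pm\chi_{u_J}$. Hence

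$$1_B\Big(\eta-q\big((v+v^*)_J\big)\Big)$$

is a sum of squares from the required span, and $E'$ is non-negative on it. The remainder of Section 4 applies without change. ▲
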